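# How Many Iterations the Adaptive Ridge Needs in Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho and Masuda showed that each adaptive ridge iteration shrinks the estimates of zero coefficients in a regression with log-linear variance. We determine how much shrinkage $k$ iterations can deliver, and at what cost to small non-zero coefficients. In fixed dimension, with one zero coefficient and consistent variance estimates, we constrain the asymptotic risk at zero to be at most $e^{-L}$ and minimize the maximal local risk over all penalty schedules. We find the exact constant in this minimum when $L\to\infty$ with $2^k$ of order $L$. If ordinary least squares is efficient for the coefficient, the optimal value $2L$ is reached if and only if $2^{k+1}\ge(1-o(1))L$. Any inefficiency caused by heteroscedasticity costs exactly one more iteration. If the penalty is the same at every step, the constant is instead governed by the Green function of the Mandelbrot set. We also give the exact cost of sparse estimation in a Gaussian one-way layout, and a lower bound for every well-conditioned design with Gaussian errors and non-random scalar penalties.

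## 1. Introduction

We study the linear model with log-linear variance of Harvey (1976) [9],
$$Y_i=X_i^T\alpha+e^{Z_i^T\beta_0/2}\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with non-random covariates $X_i\in\mathbb R^p$ and $Z_i\in\mathbb R^q$.

Ho and Masuda (2024) [11] estimate this model by the adaptive ridge (AR) of Frommlet and Nuel (2016) [7]. They start from an unweighted ridge fit and stop after $k$ reweighted fits. Their Theorem 3.11 states that, under diverging penalties, each fit shrinks the estimates of zero coefficients by a factor tending to zero. Their Section 4.2 suggests limiting $k$ in order to protect small non-zero coefficients. This raises the question of how strong the shrinkage can be made for a given $k$ and a given cost to small coefficients.

The limit $k\to\infty$ is much better understood. Hemmerle (1975) [10] solved the iteration for orthogonal designs through a quadratic recursion with critical value $1/4$; see also [7]. Dai et al. (2018) [3] proved an oracle property for the limit, and Cubadda et al. (2026) [2] obtained error rates for it in high-dimensional autoregressions. Local superlinear convergence of such iterations goes back to Gorodnitsky and Rao (1997) [8] and Daubechies et al. (2010) [4]. For finite $k$, Kaushik et al. (2024) [12] describe the iterates of related schemes that use fresh Gaussian data at each step. Brown and Low (1996) [1] and Leeb and Pötscher (2008) [14] show that a small risk at zero forces a large risk nearby, but their bounds do not involve $k$. We know of no earlier sharp risk bound for $k$ AR steps that holds for all tunings.

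We first keep $p$ fixed and consider an arbitrary limiting design, one zero coefficient and consistent variance estimates. We compute the smallest maximal risk compatible with a risk $e^{-L}$ at zero, as $L\to\infty$. This locates the necessary number of iterations at $\log_2L-1$ if ordinary least squares (OLS) is efficient for that coefficient, and at $\log_2L$ otherwise. The tuning in [11], which uses the same penalty at every step, is suboptimal whenever $k-\log_2L$ stays bounded above.

We then let $p\to\infty$, with Gaussian errors. In a one-way layout with consistent variance estimates, the same constant governs $s$-sparse estimation with $L=\log(p/s)$, even under oracle tuning. For every well-conditioned design and non-random scalar penalties, a fixed number $k$ of steps has risk inflation at least of order $p^{1/(2^{k+1}-1)}$. By contrast, one reweighted $\ell_1$ step already has the oracle property in fixed dimension (Zou and Li (2008) [15]).

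Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendices.

## 2. The Estimators and a Scalar Recursion

Norms are Euclidean or spectral, $\|\alpha\|_0$ counts non-zero entries, and $\log_+=\max(\log,0)$. Put $D(\beta)=\operatorname{diag}(e^{Z_i^T\beta/2})$ and $T(\alpha)=\operatorname{diag}(\alpha_j^{-2})$. For non-negative diagonal matrices $\Psi_n$ and $\Lambda_n^{(l)}$, define
$$\tilde\alpha^{(0)}=(X^TX+\Psi_n)^{-1}X^TY,$$
$$\tilde\alpha^{(l)}=\Big(X^TD^{-2}(\tilde\beta^{(l-1)})X+\Lambda_n^{(l)}T(\tilde\alpha^{(l-1)})\Big)^{-1}X^TD^{-2}(\tilde\beta^{(l-1)})Y,\qquad 1\le l\le k.\tag{2.1}$$
A coordinate that equals zero stays zero. In [11], $\Lambda_n^{(l)}$ does not depend on $l$, and $\tilde\beta^{(l)}$ comes from a ridge regression of the log squared residuals on $(Z_i,1)$. We allow the penalty to vary with $l$, and each result states what it needs from $\tilde\beta^{(l)}$.

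A *schedule* is a vector $(\lambda_1,\dots,\lambda_k)\in(0,\infty)^k$. It defines the scalar recursion
$$a_0=y,\qquad a_l=\frac{x\,a_{l-1}^2}{a_{l-1}^2+\lambda_l}.\tag{2.2}$$
Two properties are immediate, and they remain true if step $l$ uses its own input $x_l$ in place of $x$.

- *Monotonicity.* $|a_k|$ is non-decreasing in the absolute value of each input and non-increasing in each $\lambda_l$.
- *Homogeneity.* Multiplying the inputs by $c>0$ and the penalties by $c^2$ multiplies $a_k$ by $c$.

For $\sigma\ge1$, put $\tau=\sqrt{\sigma^2-1}$. With independent standard normal $\xi$ and $\zeta$, let
$$x=\theta+\xi,\qquad y=x+\tau\zeta,\qquad r(\theta)=\mathbb E(a_k-\theta)^2.\tag{2.3}$$
Here $x$ represents generalized least squares (GLS) and $y$ represents OLS. We also write
$$Q(x,y)=x^2+(y-x)^2/\tau^2 .$$
When $\tau=0$, only pairs with $y=x$ are considered, and $Q=x^2$.

## 3. Main Results

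### 3.1. Assumptions

The following assumptions concern fixed $p$, $q$ and $k$. Sections 3.4 and 3.5 have their own assumptions.

**Assumption 3.1.** The covariates are uniformly bounded. The matrices $X^TX/n$ and $X^TD^{\pm2}(\beta_0)X/n$ converge to positive definite limits $\Sigma^X$ and $\Sigma^X_\pm$. The errors are i.i.d. with mean zero and variance one.

For an index $j$, define $v>0$ and $\sigma\ge1$ by
$$v^2=\big[(\Sigma_-^X)^{-1}\big]_{jj},\qquad \sigma^2v^2=\big[(\Sigma^X)^{-1}\Sigma_+^X(\Sigma^X)^{-1}\big]_{jj}.$$
Thus $\sigma=1$ exactly when OLS and GLS have the same asymptotic variance for $\alpha_j$. This holds under homoscedasticity.

**Assumption 3.2.** The true coefficient is $\alpha_n=\alpha_0+n^{-1/2}v\theta e_j$, where the $j$th entry is the only zero entry of $\alpha_0$. Moreover $\Psi_n/\sqrt n\to0$, and $\Lambda_n^{(l)}$ converges to a matrix with $j$th diagonal entry $\lambda_l>0$.

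**Assumption 3.3.** $\tilde\beta^{(l)}\to\beta_0$ in probability for $0\le l<k$.

Appendix A checks Assumption 3.3 for the log-residual updates of [11]. It uses Assumptions 3.1–3.4 of that paper, imposed along $\alpha_n$, and variance penalties of order $o(n)$.

### 3.2. The best possible shrinkage

The following is a local version of [11, Theorem 3.8].

**Proposition 3.4.** *Under Assumptions 3.1–3.3, $\sqrt n\,\tilde\alpha_j^{(k)}/v$ converges in law to $a_k$, defined by (2.2) and (2.3).*

So $r$ is the asymptotic risk, in units of the GLS variance. The design enters only through $\sigma$. Define
$$R_k(L)=\inf\Big\{\sup_\theta r(\theta):\ r(0)\le e^{-L}\Big\},$$
where the infimum is over all schedules. For $0<\kappa<\infty$, put
$$\Phi_\sigma(\kappa)=\max_{0<x,y\le1}\frac{1+\kappa\log(xy)}{Q(x,y)},\tag{3.1}$$
and let $\Phi_\sigma(0)=\infty$ and $\Phi_\sigma(\infty)=1$.

**Theorem 3.5.** *Fix $\sigma\ge1$ and let $L\to\infty$.*

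*(i) For fixed $k\ge1$, $\;R_k(L)\asymp\exp\{L/(2^{k+1}-2)\}$.*

*(ii) If $2^{k+1}/L\to\kappa\in[0,\infty]$, then $R_k(L)/(2L)\to\Phi_\sigma(\kappa)$.*

*(iii) $\Phi_1(\kappa)=1$ if and only if $\kappa\ge1$. For every $\sigma>1$, $\Phi_\sigma(\kappa)=1$ if and only if $\kappa\ge2$. Moreover,*
$$\Phi_\sigma(\kappa)=\frac{1+\sigma}{2}\,\kappa\,e^{1/\kappa-1}\qquad\text{for }\ 0<\kappa\le\frac1{1+\log\sigma}.\tag{3.2}$$

No function of $(x,\zeta)$ with risk at most $e^{-L}$ at zero has maximal risk below $(2-o(1))L$; see Appendix B. The AR reaches this benchmark if and only if
$$2^{k+1}\ge(1-o(1))L\quad(\sigma=1),\qquad\qquad 2^{k}\ge(1-o(1))L\quad(\sigma>1).$$
The second threshold does not depend on how close $\sigma$ is to one. Stopping early is expensive: when $\sigma=1$, stopping two iterations below the threshold multiplies the maximal risk by $e^3/4\approx5$.

**Remark 3.6.** The nearly optimal schedules are explicit; see (B.1). When $\sigma=1$, they use one large penalty followed by small ones. When $\sigma>1$ and $\kappa>2$, the first penalty is small. The first step then mainly replaces OLS by GLS, and this accounts for the extra iteration.

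### 3.3. The same penalty at every step

Let $\bar R_k(L)$ be defined like $R_k(L)$, under the restriction $\lambda_1=\dots=\lambda_k$. For $c,z>0$, put
$$z_0=z,\qquad z_l=z_{l-1}^2+c,\qquad G(c,z)=\lim_{l\to\infty}2^{-l}\log z_l.$$
Then $G_M(c)=G(c,c)$ is the Green function of the Mandelbrot set on the positive axis. For $0<\kappa<\infty$, define
$$\bar\Phi_\sigma(\kappa)=\sup_{x,y>0}\frac{1-\kappa\,G\big(\tfrac1{4x^2},\tfrac1{4xy}\big)}{Q(x,y)},\tag{3.3}$$
and let $\bar\Phi_\sigma(\infty)=1$. In particular, $\bar\Phi_1(\kappa)=4\sup_{c>0}c\{1-\kappa G_M(c)\}$.

**Theorem 3.7.** *Fix $\sigma\ge1$. If $L\to\infty$ and $2^{k+1}/L\to\kappa\in(0,\infty]$, then $\bar R_k(L)/(2L)\to\bar\Phi_\sigma(\kappa)$. We have $\bar\Phi_\sigma(\kappa)>1$ for every finite $\kappa$, and*
$$\bar\Phi_\sigma(\kappa)-1\sim\frac{4\pi^2}{(\log_2\kappa)^2}\qquad\text{as }\kappa\to\infty.\tag{3.4}$$

To come within a factor $1+\varepsilon$ of the benchmark, for small $\varepsilon$, a constant penalty therefore needs about $2\pi/\sqrt\varepsilon$ iterations beyond $\log_2L$. A varying penalty needs none.

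### 3.4. Sparse estimation with oracle tuning

Take $p$ groups of $2m$ observations each, and let $X_i$ be the vector of group indicators. In every group, $Z_i=1$ for $m$ observations and $Z_i=-1$ for the others. The errors are standard normal, and $\beta_0\in\mathbb R$ is fixed. Use $\Psi_n=\psi I$, $\Lambda_n^{(l)}=\lambda_lI$ and the loss
$$\ell=\|D^{-1}(\beta_0)X(\tilde\alpha^{(k)}-\alpha)\|^2 .$$
Suppose that $s\to\infty$ and $L=\log(p/s)\to\infty$. When $\beta_0$ is known, the minimax risk over $\|\alpha\|_0\le s$ is $(2+o(1))sL$ (Donoho et al. (1992) [5]).

Fix a sequence $\eta_p\to0$. We call the variance estimates *accurate* if $\max_{l<k}|\tilde\beta^{(l)}-\beta_0|\le\eta_p$.

**Theorem 3.8.** *In this setting, let $2^{k+1}/L\to\kappa\in(0,\infty)$, $\sigma=\cosh\beta_0$ and $\varepsilon>0$.*

*(i) There are $s$-sparse vectors $\alpha$ for which, with probability tending to one,*
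$$\ell\ge(\Phi_\sigma(\kappa)-\varepsilon)\,2sL$$
*simultaneously for all $\psi\ge0$, all schedules and all accurate values of the variance estimates.*

*(ii) With $\psi=0$ and a suitable non-random schedule, for all large $p$,*
$$\sup_{\|\alpha\|_0\le s}\mathbb E\big[\ell\,\mathbf 1\{\text{accurate}\}\big]\le(\Phi_\sigma(\kappa)+\varepsilon)\,2sL .$$

Part (i) covers cross-validation, and even tuning by an oracle that knows $\alpha$. The minimax constant thus requires $\log_2\log(p/s)-1$ iterations if $\beta_0=0$, and one more otherwise.

If $m\to\infty$, accuracy can be achieved from the data by reusing the unpenalized initial log-residual estimate at every step. That estimate averages $p$ i.i.d. terms whose law is free of $\alpha$, whose variance is bounded, and whose mean is $\beta_0+O(1/m)$.

### 3.5. Every well-conditioned design

For correlated designs the coordinates interact, and (2.2) no longer describes them. A lower bound still holds. Following Foster and George (1994) [6], define the risk inflation
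$$\mathcal I=\sup_{\alpha\in\mathbb R^p}\frac{n\,\mathbb E\|\tilde\alpha^{(k)}-\alpha\|^2}{1+\|\alpha\|_0}.$$

**Theorem 3.9.** *Let the errors be standard normal and let $K\ge1$. Suppose that the eigenvalues of $X^TX/n$ lie in $[1/K,K]$, and that $\|Z_i\|\le K$ and $\|\beta_0\|\le K$. Let $\tilde\beta^{(l)}$ be arbitrary statistics with $\|\tilde\beta^{(l)}\|\le K$. There is $c=c(K,q)>0$ such that, for all $n$, $p$, $k$ and all non-random $\Psi_n=\psi I$ and $\Lambda_n^{(l)}=\lambda_lI$ with $\psi\ge0$ and $\lambda_l>0$,*
$$1+\mathcal I\ge c\,p^{1/(2^{k+1}-1)} .$$
*For each fixed $k$, this order is attained in the layout of Section 3.4, scaled so that $X^TX=nI$, with $\tilde\beta^{(l)}=\beta_0$.*

In particular, a risk inflation that is polylogarithmic in $p$ requires $k\ge(1-o(1))\log_2\log p$ for every such design.

## 4. Discussion and Concluding Remarks

Theorem 3.5 gives the limit of any quantitative improvement of the shrinkage theorem in [11] for mean coefficients. It also shows that early stopping gives small coefficients no first-order protection in maximal risk, once estimators are compared at equal risk at zero.

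The exact constants have a restricted scope. In Theorems 3.5 and 3.7, $n\to\infty$ is taken before $L\to\infty$, and there is one zero coefficient. Theorem 3.8 concerns an orthogonal layout. The optimal schedules depend on $L$, and below the threshold they can also depend on $\sigma$. For correlated designs of growing dimension we prove only a lower bound. We do not treat the shrinkage of the variance coefficients.

## Appendix A. Proof of Proposition 3.4

Put
$$\Sigma_n(\beta)=X^TD^{-2}(\beta)X/n,\qquad H_n(\beta)=n^{-1/2}X^TD^{-2}(\beta)D(\beta_0)\epsilon .$$

**Lemma A.1.** *Suppose that $\|Z_i\|$, $\|\beta_0\|$ and $\|X^TX/n\|$ are at most $K$. On the ball $\|\beta\|\le K$, the map $\Sigma_n$ is $C$-Lipschitz. The supremum of $\|H_n\|$ and the Lipschitz constant of $H_n$ on this ball have expectations at most $C\sqrt p$. Here $C=C(K,q)$.*

*Proof.* The weights $e^{-Z_i^T\beta}$ are uniformly Lipschitz, which gives the first claim. For the second, expand over multi-indices:
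$$H_n(\beta)=\sum_\mu\frac{(-\beta)^\mu}{\mu!}H_\mu,\qquad H_\mu=n^{-1/2}\sum_iX_iZ_i^\mu e^{Z_i^T\beta_0/2}\epsilon_i .$$
We have $\mathbb E\|H_\mu\|^2\le CK^{2|\mu|}p$. Now bound the series and its derivative term by term. ∎

Let $w_l=\sqrt n(\tilde\alpha^{(l)}-\alpha_0)$ and $\bar w=v\theta e_j+(\Sigma_-^X)^{-1}H_n(\beta_0)$. By the Lindeberg theorem, $(\bar w,w_0)$ is asymptotically normal, and both vectors have asymptotic mean $v\theta e_j$. The asymptotic covariance of $\bar w$ and its cross-covariance with $w_0$ both equal $(\Sigma_-^X)^{-1}$. Hence $(\bar w_j,w_{0j})/v$ converges in law to the pair $(x,y)$ in (2.3).

Put $\Delta_l=\Lambda_n^{(l)}T(\tilde\alpha^{(l-1)})/n$. By Lemma A.1 and Assumption 3.3, the normal equations read
$$(\Sigma_-^X+o_p(1)+\Delta_l)\,w_l=\Sigma_-^X\bar w-\sqrt n\,\Delta_l\alpha_0+o_p(1).$$
Suppose that $(\bar w,w_0,\dots,w_{l-1})$ converges in law, with $w_{l-1,j}$ tending to $va_{l-1}$, which is almost surely non-zero. Then $\sqrt n\Delta_l\alpha_0=o_p(1)$, because $\alpha_{0j}=0$ and the other entries of $\Delta_l$ are $O_p(1/n)$. Also, jointly with the other variables, $\Delta_l$ tends to $d\,e_je_j^T$ with $d=\lambda_l/(va_{l-1})^2$. Since
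$$e_j^T(\Sigma_-^X+d\,e_je_j^T)^{-1}\Sigma_-^X=\frac{e_j^T}{1+dv^2},$$
the vector $w_l$ converges jointly as well, and $w_{lj}$ tends to $vx/(1+\lambda_l/a_{l-1}^2)=va_l$. Induction proves the proposition. ∎

*Verification of Assumption 3.3.* Let $\mathsf e_i=e^{Z_i^T\beta_0/2}\epsilon_i$, and let $\hat{\mathsf e}_i$ be the residuals at step $l$. The assumptions of [11] bound $\mathbb E|\mathsf e_i|^{-\gamma}$ and $\mathbb E|\hat{\mathsf e}_i|^{-\gamma}$ uniformly, for some $\gamma\in(0,1)$. If the earlier variance estimates are consistent, the argument above gives $\max_i|\hat{\mathsf e}_i-\mathsf e_i|=o_p(1)$.

The function $\log\max(|e|,\eta)$ is Lipschitz and differs from $\log|e|$ by at most $(\eta/|e|)^\gamma/\gamma$. Letting $n\to\infty$ and then $\eta\to0$ gives $n^{-1}\sum_i|\log\hat{\mathsf e}_i^2-\log \mathsf e_i^2|=o_p(1)$.

Write $Z^*=(Z,\mathbf 1)$ and $\beta_0^*=(\beta_0,\mathbb E\log\epsilon_1^2)$. The variance update then has error
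$$(Z^{*T}Z^*/n+\Delta)^{-1}\{o_p(1)-\Delta\beta_0^*\},$$
where $\Delta\succeq0$ is its diagonal penalty matrix divided by $n$. The entries of $\Delta$ at the non-zero coordinates of $\beta_0^*$ are $o_p(1)$. Consistency follows by induction on $l$.

## Appendix B. Proof of Theorem 3.5

For non-zero $x$ and $y$, we have $a_l=x/(1+g_l)$, where
$$g_1=\lambda_1/y^2,\qquad g_l=\lambda_l(1+g_{l-1})^2/x^2 .$$
Write $g_l(t)$ for the value at $x=y=t>0$. It decreases continuously from $\infty$ to $0$, and $t^2g_l(t)$ is non-increasing.

**Lemma B.1.** *Let $t>0$.*

*(a) For every schedule and $0<|x|,|y|\le t$,*
$$\frac{|x|}{1+g_k(t)}\Big(\frac{|x|}t\Big)^{2^k-2}\Big(\frac{|y|}t\Big)^{2^k}\le|a_k|\le\frac t{1+g_k(t)} .$$

*(b) If $g_k(t)\le1$, then $|a_k-x|\le t+|y-x|$ for all $x,y$.*

*(c) For $b\in[0,1]$ and $\rho\in(0,1)$, some schedule has $g_k(t)=1$ and, for all non-zero $x,y$,*
$$|a_k|\le\rho^{-2^k}|x|\Big(\frac{|x|}t\Big)^{2^k-2}\Big(\frac{|y|}t\Big)^{b2^k}.$$

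*Proof.* Put $U=t/|x|$, $V=t/|y|$, $\nu_l=g_l(t)/(1+g_l(t))$ and $W_l=(1+g_l)/(1+g_l(t))$. Then
$$W_1=1-\nu_1+\nu_1V^2,\qquad W_l=1-\nu_l+\nu_lU^2W_{l-1}^2 .$$

(a) If $U,V\ge1$, induction gives $W_l\le U^{2^l-2}V^{2^l}$. This is the lower bound. The upper bound follows from monotonicity.

(b) Let $w=\min(|x|,|y|)$. Then
$$|a_k-x|\le|x|\min(1,g_k)\le(w+|y-x|)\min\{1,g_k(w)\}.$$
For $w\ge t$ we have $g_k(w)\le t^2/w^2$. Hence $w\min\{1,g_k(w)\}\le t$ for every $w$.

(c) For $k=1$, take $\lambda_1=t^2$ and use $1+V^2\ge V^{2b}$. For $k\ge2$, prescribe
$$\nu_1=\rho b+\tfrac{1-\rho}2,\qquad \nu_2=\dots=\nu_{k-1}=\rho,\qquad\nu_k=\tfrac12 .$$
These values are produced by the schedule
$$\lambda_l=t^2\,\frac{\nu_l(1-\nu_{l-1})^2}{1-\nu_l},\qquad\nu_0=0.\tag{B.1}$$
The weighted arithmetic–geometric mean inequality gives $W_1\ge\rho(1-b+bV^2)\ge\rho V^{2b}$. Also $W_l\ge\rho U^2W_{l-1}^2$ for $1<l<k$. Hence $W_l\ge\rho^{2^l-1}U^{2^l-2}V^{b2^l}$ for $l<k$. Finally, $1+g_k=2W_k\ge U^2W_{k-1}^2$. ∎

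Part (b) and Minkowski's inequality give
$$g_k(t)\le1\quad\Longrightarrow\quad\sup_\theta r(\theta)\le(t+1+\tau)^2.\tag{B.2}$$
At $\theta=t-\sqrt t$, we have $|x|,|y|\le t$ with probability tending to one as $t\to\infty$. So (a) gives, for $M>1$ and uniformly in $k$ and the schedule,
$$1+g_k(t)\ge M\quad\Longrightarrow\quad\sup_\theta r(\theta)\ge(1-1/M-o(1))^2t^2.\tag{B.3}$$

**Proof of (i).** Take a schedule with $r(0)\le e^{-L}$, and let $g_k(t)=1$. Apply (a) with $\max(t,1)$ on the event $\{|x|,|y|\le1\}$. This gives $r(0)\ge c\max(t,1)^{4-2^{k+2}}$, with $c=c(k,\sigma)>0$. Thus $t^2\gtrsim e^{L/(2^{k+1}-2)}$ for large $L$, and (B.3) gives the lower bound.

Conversely, (c) with $b=1$ and $\rho=1/2$ gives
$$r(0)\le C\,t^{4-2^{k+2}},\qquad C=C(k,\sigma).\tag{B.4}$$
Choose $t$ so that the right side equals $e^{-L}$, and apply (B.2).

**Proof of (iii).** The numerator in (3.1) is non-negative only on a compact set, so the maximum is attained. Taking $x=y=1$ shows that $\Phi_\sigma\ge1$. As a finite supremum of affine functions, $\Phi_\sigma$ is convex and hence continuous on $(0,\infty)$.

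For $\tau>0$,
$$Q(x,y)=\frac{(\sigma x-y)^2}{\tau^2}+\frac{2xy}{1+\sigma}.$$
For $\tau=0$ the same identity holds without the first term. The function $(1+\kappa\log w)/w$ has maximum $\kappa e^{1/\kappa-1}$, at $w=e^{1-1/\kappa}$. The point with $y=\sigma x$ and $xy=w$ lies in $(0,1]^2$ exactly when $\kappa\le1/(1+\log\sigma)$. This proves (3.2), and shows that $\Phi_1(\kappa)>1$ for $\kappa<1$.

If $\kappa\ge2$, or if $\tau=0$ and $\kappa\ge1$, then $1+\kappa\log(xy)\le1+\log x^2\le x^2\le Q$ on the domain of (3.1). So $\Phi_\sigma(\kappa)=1$ in these cases.

If $\tau>0$ and $\kappa<2$, the ratio in (3.1) at $(1-h,1)$ is $1+(2-\kappa)h+O(h^2)$. It exceeds one for small $h>0$. This proves (iii).

The next lemma selects the parameter $b$ of the optimal schedule.

**Lemma B.2.** *For $0<\kappa<\infty$ there is $b\in[0,1]$ such that, for all $x,y>0$,*
$$\Phi_\sigma(\kappa)\,Q(x,y)+\kappa\log_+\frac1{xy^b}\ge1 .$$

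*Proof.* Write $\Phi=\Phi_\sigma(\kappa)$. If $\tau=0$, take $b=1$, and use (3.1) for $x\le1$ and $\Phi\ge1$ for $x>1$. If $\tau>0$ and $\kappa\ge2$, take $b=0$.

Otherwise $\Phi>1$, so a maximizer $(x_*,y_*)$ in (3.1) has $x_*<1$. It minimizes $\Phi Q-\kappa\log(xy)$ over $(0,1]^2$, with minimum value $1$. Put $b=\Phi y_*\,\partial_yQ(x_*,y_*)/\kappa$. The first-order conditions give $b=1$ if $y_*<1$, and $0<b\le1$ if $y_*=1$.

The convex function $\Phi Q-\kappa\log x-b\kappa\log y$ therefore has zero gradient and value $1$ at $(x_*,y_*)$. So it is at least $1$ on $(0,\infty)^2$. ∎

**Proof of (ii): lower bound.** First let $\kappa<\infty$. Fix $M>1$ and $0<\phi<\Phi_\sigma(\kappa)$, and put $t=\sqrt{2\phi L}$. Choose $x_*,y_*\in(0,1)$ with
$$\phi\,Q(x_*,y_*)-\kappa\log(x_*y_*)<1.\tag{B.5}$$
Consider the event
$$E_t=\big\{|\xi-tx_*|\le1,\ |\zeta-t(y_*-x_*)/\tau|\le1\big\},$$
where the second centre is $0$ if $\tau=0$. Its probability is $\exp\{-t^2Q(x_*,y_*)/2+O(t)\}$. When $\theta=0$, we have $(x,y)/t\to(x_*,y_*)$ uniformly on $E_t$.

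If $1+g_k(t)\le M$, Lemma B.1(a) gives
$$a_k^2\ge\exp\{\kappa L\log(x_*y_*)-o(L)\}\quad\text{on }E_t.\tag{B.6}$$
By (B.5), this forces $r(0)>e^{-L}$ for large $L$. Every schedule with $r(0)\le e^{-L}$ therefore has $1+g_k(t)>M$. Apply (B.3), and let $M\to\infty$ and $\phi\uparrow\Phi_\sigma(\kappa)$.

For $\kappa=\infty$ we use a standard change of measure, as in [1]. Let $a$ be any function of $(x,\zeta)$ with $\mathbb E_0a^2\le e^{-L}$, and let $\theta=\sqrt{2\phi L}$ with $0<\phi<1$. The likelihood ratio is $e^{\theta x-\theta^2/2}$, so
$$\mathbb P_\theta(|a|>1)\le\mathbb P(\xi>\sqrt\theta)+e^{\theta^2/2+\theta^{3/2}-L}\to0 .$$
Hence $\mathbb E_\theta(a-\theta)^2\ge(1-o(1))2\phi L$.

**Proof of (ii): upper bound.** Let $\kappa>0$. Fix $\rho\in(0,1)$, $\delta>0$ and a finite $\kappa'>0$ with $(1+\delta)\kappa'<\kappa$. Take $b$ from Lemma B.2 for $\kappa'$, and put
$$u^2=2(1+\delta)^2\Phi_\sigma(\kappa')L,\qquad t=u/\rho .$$
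Use the schedule of Lemma B.1(c), and let $z=(|x|/u)(|y|/u)^b$. That lemma and the bound $|a_k|\le|x|$ give, for $u\ge1$,
$$|a_k|\le\rho^{-2}|x|(1+y^2)\exp\{-(2^k-2)\log_+(1/z)\}.$$
For large $L$ we have $2^{k+1}-4\ge(1+\delta)\kappa'L$. Lemma B.2 at the point $(|x|/u,|y|/u)$ then yields
$$a_k^2\le\rho^{-4}x^2(1+y^2)^2\exp\Big\{-(1+\delta)L+\frac{Q(|x|,|y|)}{2(1+\delta)}\Big\}.\tag{B.7}$$

When $\theta=0$, we have $Q(|x|,|y|)\le\xi^2+\zeta^2$. So $r(0)\le Ce^{-(1+\delta)L}\le e^{-L}$ for large $L$. By (B.2),
$$\limsup\frac{R_k(L)}{2L}\le\rho^{-2}(1+\delta)^2\Phi_\sigma(\kappa').$$
Let $\rho\to1$, $\delta\to0$ and $\kappa'\uparrow\kappa$. ∎

## Appendix C. Proof of Theorem 3.7

Let $\lambda_l\equiv\lambda=t^2/4$. Put $c=\lambda/x^2$ and $z_0=\lambda/|xy|$. Then $z_l=c(1+g_l)$, $l\ge1$, satisfies $z_l=z_{l-1}^2+c$, and $|a_k|=|x|c/z_k$.

With $h=1+\sqrt c$, we have
$$z_{l-1}^2\le z_l,\qquad z_l+h\le(z_{l-1}+h)^2 .$$
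So $2^{-l}\log z_l$ is non-decreasing and $2^{-l}\log(z_l+h)$ is non-increasing. For $l\ge1$, they differ by at most $2^{-l}\log(1+h/c)$, because $z_l\ge c$. Their common limit $G=G(c,z_0)$ is therefore continuous and non-negative. It is non-decreasing in both arguments, and
$$z_k\le e^{2^kG}\le z_k(1+h/c).$$
In particular $c\le z_1\le e^{2G}$, so $c+h\le3e^{2G}$. It follows that
$$|x|\,c\,e^{-2^kG}\le|a_k|\le3|x|\,e^{-(2^k-2)G}.\tag{C.1}$$

A positive numerator in (3.3) forces $1/(4x^2)\le e^{2/\kappa}$. Thus $\bar\Phi_\sigma$ is finite, convex, continuous and non-increasing on $(0,\infty)$. It is at least $1$, since $G(1/4,1/4)=0$.

**Lower bound.** The case $\kappa=\infty$ follows from $\bar R_k\ge R_k$. Otherwise fix $0<\phi<\bar\Phi_\sigma(\kappa)$, and choose $x_*,y_*>0$ with
$$\phi\,Q(x_*,y_*)+\kappa\,G\big(\tfrac1{4x_*^2},\tfrac1{4x_*y_*}\big)<1 .$$
For $t=\sqrt{2\phi L}$, the lower bound in (C.1) on the event $E_t$ gives $r(0)>e^{-L}$ for large $L$. By monotonicity, the same holds for all smaller $t$. Hence $r(0)\le e^{-L}$ requires $t^2>2\phi L$.

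At $x=y=(1-\delta)t$ we have $c>1/4$ and $z_l\ge z_{l-1}+c-1/4$. Since $k\to\infty$, it follows that $g_k((1-\delta)t)\to\infty$. By (B.3), $\sup_\theta r(\theta)\ge(1-\delta-o(1))^2t^2$. Let $\delta\to0$ and $\phi\uparrow\bar\Phi_\sigma(\kappa)$.

**Upper bound.** At $x=y=t$ we have $c=z_0=1/4$, so $z_l\le1/2$ and $g_k(t)\le1$. Thus (B.2) applies. Take $t^2=2(1+\delta)^2\bar\Phi_\sigma(\kappa')L$, with $(1+\delta)\kappa'<\kappa$.

Definition (3.3) gives
$$\kappa'G\ge1-\bar\Phi_\sigma(\kappa')\,Q(|x|,|y|)/t^2.$$
With (C.1), this yields (B.7) with prefactor $9x^2$. Hence $r(0)\le e^{-L}$ for large $L$. Let $\delta\to0$ and $\kappa'\uparrow\kappa$, using (3.4) if $\kappa=\infty$.

**Proof of (3.4).** We have $G(c,z)=G(c,z^2+c)/2\ge G_M(c)/2$ and $Q\ge x^2$. Therefore
$$\bar\Phi_1(\kappa)\le\bar\Phi_\sigma(\kappa)\le\bar\Phi_1(\kappa/2),$$
and it suffices to treat $\sigma=1$.

Let $N(\eta)$ be the number of steps that the orbit of $0$ under $z\mapsto z^2+1/4+\eta$ needs to exceed $2$. Klebanoff (2001) [13] proved Boll's observation that $\sqrt\eta\,N(\eta)\to\pi$ as $\eta\downarrow0$. For small $\eta$, the first value above $2$ lies in $[2,5]$, where $G\asymp1$. Hence $G_M(1/4+\eta)\asymp2^{-N(\eta)}$, and
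$$\log_2G_M(1/4+\eta)\sim-\pi/\sqrt\eta .$$

Put $m=\log_2\kappa$ and fix $\varepsilon\in(0,1)$. For large $m$, we have $\kappa G_M(1/4+\eta)\ge1$ whenever $\eta\ge(1+\varepsilon)\pi^2/m^2$. At $\eta=(1-\varepsilon)\pi^2/m^2$, the same quantity is exponentially small in $m$. Since
$$\bar\Phi_1(\kappa)=\sup_{\eta>-1/4}(1+4\eta)\{1-\kappa G_M(1/4+\eta)\},$$
(3.4) follows. Monotonicity in $\kappa$ then gives $\bar\Phi_\sigma(\kappa)>1$ for all finite $\kappa$. ∎

## Appendix D. Proof of Theorem 3.8

We may assume $\beta_0\ge0$. Put $\omega=2m\cosh\beta_0$, $\theta=\sqrt\omega\,\alpha$ and $a_l=\sqrt\omega\,\tilde\alpha^{(l)}$. Then $\ell=\|a_k-\theta\|^2$.

Let $\bar Y_j^{\pm}$ be the means of group $j$ at $Z_i=\pm1$. Weighted least squares with parameter $\beta$, multiplied by $\sqrt\omega$, equals
$$\frac{\sqrt\omega}2\big\{\bar Y_j^++\bar Y_j^--(\bar Y_j^+-\bar Y_j^-)\tanh\beta\big\}=x_j+\cosh\beta_0\,(\tanh\beta_0-\tanh\beta)\,\zeta_j .$$
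Here $x_j=\theta_j+\xi_j$, and all the $\xi_j$ and $\zeta_j$ are independent standard normal variables. Setting $\beta=0$ gives $y_j=x_j+\tau\zeta_j$ with $\tau=\sinh\beta_0$.

Each coordinate therefore follows (2.2) from $y_j$, with inputs $x_{l,j}$ and a common schedule
$$\lambda_l'=\lambda_l\cosh\beta_0/\cosh\tilde\beta^{(l-1)}.$$
The initial ridge only multiplies $\lambda_1'$ by $(1+\psi/(2m))^2$. For accurate estimates there is a non-random $\eta\to0$ such that $|x_{l,j}-x_j|\le\eta|\zeta_j|$. If $\psi=0$, we also have $(1+\eta)^{-2}\le\lambda_l'/\lambda_l\le(1+\eta)^2$.

**(i)** Take $M$, $\phi$, $t$, $x_*$ and $y_*$ as in (B.5). Give $s$ coordinates the value $\theta_j=t-\sqrt t$, and set the others to zero. By Chebyshev's inequality, the following two events have probability tending to one.

- At least $(1-o(1))s$ non-zero coordinates satisfy $|\xi_j|,|\zeta_j|\le t^{1/4}$.
- At least $s\exp\{L(1-\phi Q(x_*,y_*))-o(L)\}$ zero coordinates have $(\xi_j,\zeta_j)\in E_t$.

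Neither event involves the tuning. On their intersection, compute $g_k(t)$ for the schedule $\lambda'$.

Suppose that $1+g_k(t)>M$. For coordinates of the first kind, all inputs are at most $t$ in absolute value, so $|a_{k,j}|\le t/M$. Hence $\ell\ge(1-1/M-o(1))^2\,2\phi sL$.

Suppose instead that $1+g_k(t)\le M$. For coordinates of the second kind, $x_{l,j}/t\to x_*$ uniformly. By monotonicity, they satisfy (B.6). Then (B.5) gives $\ell\ge se^{cL}$ for some $c>0$ and all large $p$.

Taking $M$ large and $\phi$ close to $\Phi_\sigma(\kappa)$ proves (i).

**(ii)** Use the schedule that gave (B.7), and work on the event of accuracy. Consider first a zero coordinate. By monotonicity and homogeneity, $|a_{k,j}|$ is at most the scalar iterate for the schedule $\lambda$ at
$$\bar x=(1+\eta)(|x_j|+\eta|\zeta_j|),\qquad\bar y=(1+\eta)|y_j| .$$
When $\tau=0$, we take $\bar y=\bar x$ instead. In both cases $Q(\bar x,\bar y)\le(1+C\eta)(\xi_j^2+\zeta_j^2)$. By (B.7), the zero coordinates contribute at most $Cpe^{-(1+\delta)L}=o(s)$ to the risk.

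For a non-zero coordinate, let $w$ be the smallest absolute value among $y_j,x_{1,j},\dots,x_{k,j}$. As in Lemma B.1(b),
$$|a_{k,j}-x_{k,j}|\le(w+C|\zeta_j|)\min\big\{1,\,g_k\big(w/(1+\eta)\big)\big\}\le(1+\eta)t+C|\zeta_j| ,$$
where $g_k$ refers to the schedule $\lambda$. These coordinates contribute at most $(1+o(1))st^2$. Choose $\rho$ near $1$, $\delta$ small and $\kappa'$ near $\kappa$. ∎

## Appendix E. Proof of Theorem 3.9

All constants depend only on $K$ and $q$. We may assume that $\mathcal I<\infty$, that $p$ is large and that $2^k\le\log p$, since otherwise the bound is trivial.

Put $\theta=\sqrt n\alpha$, $a_l=\sqrt n\tilde\alpha^{(l)}$, $\gamma_0=0$ and $\gamma_l=\tilde\beta^{(l-1)}$. The normal equations are
$$\Sigma_n(\gamma_l)a_l+\operatorname{diag}(d_l)\,a_l=\Sigma_n(\gamma_l)\theta+H_n(\gamma_l),\tag{E.1}$$
where $d_{0,j}=\psi/n$ and $d_{l,j}=\lambda_l/a_{l-1,j}^2$. Rows with $a_{l-1,j}=0$ are replaced by $a_{l,j}=0$.

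For $\|\beta\|\le K$, both $\Sigma_n(\beta)$ and the covariance matrix of $H_n(\beta)$ have eigenvalues in $[1/C,C]$. By Lemma A.1, there is an event $\mathcal E$ of probability at least $3/4$ on which $H_n$ is bounded by $C\sqrt p$ and is $C\sqrt p$-Lipschitz. On $\mathcal E$ we have $\|a_l\|\le C(\|\theta\|+\sqrt p)$.

**Step 1: the schedule must preserve large coefficients.** Let $u=4\sqrt{1+\mathcal I}$ and $\theta=(u,\dots,u)$. On $\mathcal E$, (E.1) gives
$$\sum_j(1+d_{l,j})^2a_{l,j}^2\le Cu^2p,$$
where the sum is over the non-zero coordinates. So, for a large constant $C_1\ge1$, all but $4^{-l-1}p$ coordinates satisfy $|a_{l,j}|\le C_1^{l+1}u/(1+d_{l,j})$.

Summing the exceptions over $l$, at least $2p/3$ coordinates satisfy $|a_{k,j}|\le A_k$, where
$$A_0=\frac{C_1u}{1+\psi/n},\qquad A_l=\frac{C_1^{l+1}u}{1+\lambda_l/A_{l-1}^2}.$$
If $A_k\le u/2$, the risk at $\theta$ would be at least $pu^2/8$. This would give $\mathcal I\ge u^2/16=1+\mathcal I$, which is impossible. Hence $A_k>u/2$.

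**Step 2: correlations cannot cancel the noise.** Let $\theta=0$. For a large constant $C_2\ge1$, put $c_l=C_2^{-l-1}$ and
$$B_0=\frac{c_0}{1+\psi/n},\qquad B_l=\frac{c_l}{1+\lambda_l/B_{l-1}^2}.$$
Let $J_l=\{j:|a_{l,j}|\ge B_l\}$, $J_{-1}=\{1,\dots,p\}$ and $m_l=\lfloor3^{-l-1}p\rfloor$. Since $p$ is large and $2^k\le\log p$, we have $m_k\ge2q$. We claim that, with probability at least $1/2$, $|J_l|\ge m_l$ for all $l\le k$.

Suppose that $\mathcal E$ holds and that the first failure occurs at step $l$. Write $m=m_l$. Then $|J_{l-1}|\ge3m$ and $|J_l|<m$. Choose $I\subset J_{l-1}\setminus J_l$ with $|I|=2m$, and $J\supset J_l$ with $|J|=m$.

For $j\in I$ we have $d_{l,j}|a_{l,j}|\le c_l$. For $j\notin J$ we have $|a_{l,j}|\le c_l$. The rows $I$ of (E.1) therefore give
$$\big\|H_n(\gamma_l)_I-\Sigma_n(\gamma_l)_{IJ}\,a_{l,J}\big\|\le Cc_l\sqrt p .$$

Fix a $c_l$-net of the ball $\|\beta\|\le K$ with at most $(3K/c_l)^q$ points. Replacing $\gamma_l$ by its nearest net point $\beta$ only changes the constant $C$, by the Lipschitz bounds and $\|a_l\|\le C\sqrt p$. So $H_n(\beta)_I$ lies within $Cc_l\sqrt p$ of the column space of $\Sigma_n(\beta)_{IJ}$.

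For fixed $I$, $J$ and $\beta$, project $H_n(\beta)_I$ onto an $m$-dimensional subspace orthogonal to that column space. The projection is Gaussian with density at most $C^m$. A ball of radius $R$ in $\mathbb R^m$ has volume at most $(CR/\sqrt m)^m$. The event just described thus has probability at most $(Cc_l\sqrt{p/m})^m$.

There are at most $(ep/m)^{3m}$ pairs $(I,J)$. Using $q\le m/2$ and $p/m\le2\cdot3^{l+1}$, the union bound is at most
$$(3K/c_l)^q\big\{Cc_l(p/m)^{7/2}\big\}^m\le\big\{C\sqrt{c_l}\;3^{7(l+1)/2}\big\}^m\le5^{-l-1},$$
provided that $C_2$ is large. These bounds sum to at most $1/4$, which proves the claim. Consequently $\mathcal I\ge m_kB_k^2/2$.

**Step 3: comparison.** By induction, the ratios $\varrho_l=A_l/B_l$ are at least one and satisfy
$$\varrho_0=C_1C_2u,\qquad\varrho_l\le(C_1C_2)^{l+1}u\,\varrho_{l-1}^2 .$$
Since $\sum_{l\ge0}(l+1)2^{-l}=4$, this gives $\varrho_k\le C^{2^k}u^{2^{k+1}-1}$. Steps 1 and 2 now yield
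$$u^2\ge\mathcal I\ge\frac{m_ku^2}{8\varrho_k^2}\ge C^{-2^k}p\,u^{4-2^{k+2}} .$$
Hence $u^2\ge c\,p^{1/(2^{k+1}-1)}$, which is the lower bound.

**Attainment.** In the stated layout with $\psi=0$, Appendix D shows that each coordinate follows (2.2) and (2.3) exactly. By (B.2) and (B.4), some schedule gives, for $t\ge1$,
$$n\,\mathbb E\|\tilde\alpha^{(k)}-\alpha\|^2\le C\big(p\,t^{4-2^{k+2}}+t^2\|\alpha\|_0\big),$$
where now $C=C(k,\beta_0)$. Take $t^2=p^{1/(2^{k+1}-1)}$. ∎
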